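\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\title{Budgeted Proper Loss Design with Repeated Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A bounded proper loss can be designed to control decision regret under several threshold laws at once. With one label per example, the best regret multiplier is governed by the total mass of the upper envelope of the threshold densities, and it can grow linearly in the number $K$ of laws. We ask what changes when the loss sees $N$ independent labels per example and its budget stays fixed. Extra labels give no improvement if the threshold law is known, or if a one-label loss is averaged over them. They do remove the cost of not knowing the law. For every family and every $N$, we determine the optimal multiplier up to an absolute additive constant. Its order depends only on the largest weighted mass of the envelope in a window about one standard error wide. The worst case over $K$ laws is $\sigma_NK+O(1)$, with an explicit $\sigma_N\sim\sqrt{\pi/(8N)}$. Thus order $K^2$ labels are necessary and sufficient for a bounded multiplier. For $K$ equal bins, the coefficient of $K$ is instead asymptotic to $\sqrt{\pi e/32}\,/N$. We also show that every bounded strictly proper loss is dominated by the rejection rule of a randomized confidence belt.
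\end{abstract}

\section{Introduction}
Many datasets record more than one outcome for the same input. An item is shown to several users, a component is tested repeatedly, or a simulator is run with several seeds. The fitted probability is then passed to decision makers whose error costs, and hence thresholds, were unknown at training time. Can the repeated outcomes compensate for this missing knowledge?

Sharma \cite{sharma} solves the corresponding design problem for one label. Given threshold densities $f_1,\ldots,f_K$ and a budget for the loss, the optimal weight is the envelope $F=\max_kf_k$, rescaled and clipped at a floor. As the floor vanishes, the multiplier from surrogate regret to decision regret becomes $\int F$ per unit of budget. If the densities have disjoint supports, the loss pays for all $K$ of them, although only one will be used.

The usual treatment of repeated labels is to average a proper loss over them. This changes neither its regret nor its range. A loss that reads the labels jointly can do more. The count of positive labels indicates which thresholds are near the true probability, so different counts can spend the same budget on different parts of the envelope.

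Our main result, Theorem~\ref{thm:main}, measures this effect. The optimal multiplier equals the value of an explicit finite-dimensional concave program in $F$, up to an additive error that is independent of $N$, $K$, and the densities. Up to absolute factors, it is
\begin{equation}\label{eq:headline}
 1+\sup_{x\in[0,1]}\ \rho(x)\int_{|t-x|\leq\rho(x)}F(t)\,dt,
 \qquad \rho(x)=\sqrt{\frac{x(1-x)}N}+\frac1N .
\end{equation}
Two threshold laws therefore compete for the budget only where $N$ labels cannot tell their thresholds apart. We evaluate the program exactly for the worst family, and asymptotically for every continuous envelope.

\section{Setting and relation to existing work}
Given features $X$, let $Y_1,\ldots,Y_N$ be independent Bernoulli variables with mean $\eta=\eta(X)$. Their sum $S$ has probabilities
$P_\eta(s)=\binom Ns\eta^s(1-\eta)^{N-s}$. We write $\E_\eta$ for expectation under this law, and primes on $P_t$ denote derivatives in $t$. A \emph{weight} is a nonnegative integrable function on $(0,1)$. For a weight $w$, put
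\[
 D_w(\eta,q)=\int_{\min(\eta,q)}^{\max(\eta,q)}|t-\eta|\,w(t)\,dt .
\]
When $f$ is a probability density, $D_f\leq1$ is the conditional excess cost of comparing the prediction $q$ with a threshold drawn from $f$. As in \cite{sharma}, we fix bounded densities $f_1,\ldots,f_K$ and set $F=\max_kf_k$. The constants in $\lesssim$, $\asymp$, and $O(1)$ are absolute.

\paragraph{Losses on repeated labels.}
A loss is a bounded Borel function $\ell(s,q)$ on $\{0,\ldots,N\}\times[0,1]$. Its regret and range are
\[
 D_\ell(\eta,q)=\E_\eta\ell(S,q)-\E_\eta\ell(S,\eta),
 \qquad
 \|\ell\|=\max_s\sup_{q,q'}|\ell(s,q)-\ell(s,q')| .
\]
It is proper if $D_\ell\geq0$, and strictly proper if $D_\ell(\eta,q)>0$ whenever $q\neq\eta$. Subtracting a function of $s$ puts its values in $[0,\|\ell\|]$ without changing its regret. Dependence on the order of the labels cannot help, since averaging over permutations preserves regret and does not increase the range.

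Say that $\ell$ \emph{covers} the family if $D_\ell\geq D_{f_k}$ on $[0,1]^2$ for every $k$. Such a loss is proper. The design value is
\begin{equation}\label{eq:value}
 c_N=\inf\{\|\ell\|:\ \ell\text{ covers }f_1,\ldots,f_K\}.
\end{equation}
By scaling, $c_N/B$ is the infimum, over losses with values in $[0,B]$, of the constants $C$ for which
\[
 \max_k\E_XD_{f_k}(\eta(X),q(X))\leq C\,\E_XD_\ell(\eta(X),q(X))
\]
holds for all feature laws, all $\eta(\cdot)$, and all predictors.

For $N=1$, the classical loss
$\ell_w(y,q)=(1-y)\int_0^qtw(t)\,dt+y\int_q^1(1-t)w(t)\,dt$
has regret $D_w$ and range $\max\{\int tw,\int(1-t)w\}$. The budget in \cite{sharma} is the mass $\int w$. It lies between $\|\ell_w\|$ and $2\|\ell_w\|$, and equals the latter for symmetric weights. We use the range because it bounds the loss for every $N$. We omit the floor of \cite{sharma}. Adding $\frac m2(q-s/N)^2$ restores the bound $D_\ell\geq\frac m2(q-\eta)^2$ and increases the range by at most $m/2$.

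\paragraph{Prior work and scope of the contribution.}
The representation of one-label proper losses by weights is developed in \cite{schervish,buja,reid}. The design question, the envelope, and the use of nearby predictions to obtain lower bounds come from \cite{sharma}. Casalaina-Martin, Frongillo, Morgan, and Waggoner \cite{multi} study losses of several independent observations and show that they can reduce the number of reports needed to elicit a property. Our target is already elicitable with one label, and the issue is the size of the loss. Cheng and Duchi \cite{cheng} show that aggregating labels can strengthen surrogate consistency. Hartline, Li, Shan, and Wu \cite{hartline} optimize bounded scoring rules to reward effort.

The link between bounded rewards and hypothesis tests is also known. Saig, Talgam-Cohen, and Rosenfeld \cite{saig} relate budget-optimal contracts to the Neyman--Pearson lemma. Wu \cite{wu} characterizes when a fixed prize for a nearby report is optimal in a location model, and a cutoff at one standard deviation appears there in the Gaussian case. Theorem~\ref{thm:belt} is in this spirit, and its first step is the classical construction of two-sided unbiased tests \cite[Section~4.2]{lehmann}. The contribution here is the determination of \eqref{eq:value} for all families and all $N$. We know of no earlier upper bound on it that improves on the one-label value.

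\section{A lower bound on the regret multiplier}
A general loss need not be differentiable, and its range need not control its variation. We first reduce to losses without these defects. For $0\leq x\leq y\leq N+1$, let $r_{x,y}(s)$ be the length of $[s,s+1]\cap[x,y]$. A \emph{belt loss} has the form
\[
 \ell(s,q)=1-r_{x(q),y(q)}(s),\qquad x(\cdot),\ y(\cdot)\text{ nondecreasing}.
\]
It is the probability that a randomized two-sided test rejects the value $q$ on seeing the count $s$.

\begin{theorem}[Belts suffice]\label{thm:belt}
For every strictly proper loss $\ell$ with values in $[0,1]$, there is a belt loss $\widetilde\ell$ with $D_{\widetilde\ell}\geq D_\ell$.
\end{theorem}
\begin{proof}
Fix $q\in(0,1)$ and let $r=1-\ell(\cdot,q)$. Slide $[x,y]$ continuously from the left end of $[0,N+1]$ to the right end, keeping $\E_qr_{x,y}=\E_qr$. Among $[0,1]$-valued functions with this mean, the two extreme positions minimize and maximize the moment against $S$. Hence some $\widetilde r=r_{x,y}$ also satisfies $\E_q[S\widetilde r]=\E_q[Sr]$.

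We claim that $\E_\eta\widetilde r\leq\E_\eta r$ for all $\eta\in[0,1]$. This is clear if $x=y$. Otherwise let $i\leq j$ be the first and last counts at which $\widetilde r>0$. The sequence $\lambda(s)=P_\eta(s)/P_q(s)$ is convex. Let $A$ be its chord through $i$ and $j$, or a supporting line at $i$ if $i=j$. For $i<s<j$ we have $\lambda\leq A$ and $\widetilde r=1$. Outside $[i,j]$ we have $\lambda\geq A$ and $\widetilde r=0$. The two matched moments now give
\[
 \E_\eta(\widetilde r-r)=\E_q[(\lambda-A)(\widetilde r-r)]\leq0 .
\]
For $q=0$ use the interval $[0,r(0)]$, and for $q=1$ use $[N+1-r(N),N+1]$. In both cases $\widetilde r\leq r$ and $\E_q\widetilde r=\E_qr$. Set $\widetilde\ell(\cdot,q)=1-\widetilde r$. No expected loss has decreased, and those at $\eta=q$ are unchanged. Thus $D_{\widetilde\ell}\geq D_\ell$.

To prove monotonicity, take $q<q'$ and let $d=\widetilde\ell(\cdot,q)-\widetilde\ell(\cdot,q')$. Strict properness gives $\E_qd<0<\E_{q'}d$, so the two intervals are not nested. Suppose both endpoints move left as $q$ changes to $q'$. Then there is $s_0$ such that $d(s)\geq0$ for $s<s_0$ and $d(s)\leq0$ for $s>s_0$. If $q>0$, the ratio $P_{q'}/P_q$ is nondecreasing, and
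$\E_{q'}d\leq(P_{q'}(s_0)/P_q(s_0))\,\E_qd\leq0$.
If $q=0$, then $d(0)<0$ and hence $d\leq0$ everywhere. Either case is a contradiction, so both endpoints move right.
\end{proof}

As $q$ increases, a belt loss at any fixed count rises by at most one in total and falls by at most one in total. We treat these allowances as resources and give them prices. Let $\Pi$ be the simplex of nonnegative vectors $\pi=(\gamma_s,\alpha_s)_{s=0}^N$ whose entries sum to one. Define
\begin{equation}\label{eq:beta}
\begin{aligned}
 h_\pi(t)&=\min_{0\leq a<b\leq N}\ \frac{t(1-t)}{b-a}
 \left(\frac{\gamma_a}{P_t(a)}+\frac{\alpha_b}{P_t(b)}\right),\\
 \beta_N(w)&=\max_{\pi\in\Pi}\int_0^1w(t)h_\pi(t)\,dt .
\end{aligned}
\end{equation}
The pair $(0,1)$ for $t\leq1/2$ and the pair $(N-1,N)$ for $t\geq1/2$ bound $h_\pi(t)$ uniformly in $\pi$ and $t$. The objective is therefore finite, continuous, and concave in $\pi$. The functional $\beta_N$ is monotone, positively homogeneous, and subadditive.

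For $t\in(0,1)$ and a function $g$ of the count with $\E_tg=0$, put
\[
 \omega_t(g)=-\sum_sP_t'(s)g(s)=-\frac{\E_t[Sg(S)]}{t(1-t)} .
\]
The second equality uses $P_t'(s)=(s-Nt)P_t(s)/(t(1-t))$. If $N=1$ and $g$ is the derivative of $\ell_w$ at $t$, then $\omega_t(g)=w(t)$. Write $g_+$ and $g_-$ for the positive and negative parts of $g$.

\begin{lemma}[Price of weight]\label{lem:price}
If $\E_tg=0$, then
$\omega_t(g)\,h_\pi(t)\leq\sum_s\bigl(\gamma_sg_+(s)+\alpha_sg_-(s)\bigr)$ for every $\pi\in\Pi$.
\end{lemma}
\begin{proof}
Assume $g\neq0$. Let $Z=\E_tg_+=\E_tg_-$ and $z_{ab}=P_t(a)g_+(a)P_t(b)g_-(b)/Z$. The right side equals
\[
 \sum_{a,b}z_{ab}\left(\frac{\gamma_a}{P_t(a)}+\frac{\alpha_b}{P_t(b)}\right)
 \geq\frac{h_\pi(t)}{t(1-t)}\sum_{a,b}z_{ab}(b-a)=h_\pi(t)\,\omega_t(g).
\]
The inequality holds termwise: by \eqref{eq:beta} when $a<b$, and trivially otherwise.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:lower}
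For every family and every $N$, $c_N\geq\beta_N(F)$.
\end{proposition}
\begin{proof}
First let $\ell$ be a covering loss whose derivative $g_t(s)=\partial_t\ell(s,t)$ exists almost everywhere. Properness gives $\E_tg_t=0$. Adding the covering inequalities at $(t,t+\varepsilon)$ and $(t+\varepsilon,t)$ gives
\[
 \sum_s\bigl(P_t(s)-P_{t+\varepsilon}(s)\bigr)\bigl(\ell(s,t+\varepsilon)-\ell(s,t)\bigr)
 \geq\varepsilon\int_t^{t+\varepsilon}f_k .
\]
Divide by $\varepsilon^2$ and let $\varepsilon\downarrow0$. By Lebesgue differentiation,
\begin{equation}\label{eq:local}
 \omega_t(g_t)\geq F(t)\quad\text{for almost every }t .
\end{equation}

Now take any covering loss and any $R$ larger than its range. Adding a small multiple of $(q-s/N)^2$ makes it strictly proper with range at most $R$. By Theorem~\ref{thm:belt}, $R$ times some belt loss covers the family. That loss has the form $R(1+U_s(q)-V_s(q))$, where $U_s(q)=r_{0,x(q)}(s)$ and $V_s(q)=r_{0,y(q)}(s)$ are nondecreasing with values in $[0,1]$. It is differentiable almost everywhere, and $\int(g_t(s))_\pm\,dt\leq R$. Lemma~\ref{lem:price} and \eqref{eq:local} give $\int Fh_\pi\leq R$ for every $\pi$.
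\end{proof}

\section{The budgeted loss for repeated labels}
The lower bound compares a prediction only with nearby probabilities. A matching loss must also cover distant errors, where a bounded loss can saturate. We use two constructions. The first loses a constant factor but controls all distances. The second meets the local requirement at the optimal cost.

\subsection{Localizing a weight}
With $\rho$ as in \eqref{eq:headline}, let $I_x=\{t\in[0,1]:|t-x|\leq\rho(x)\}$ and
\[
 \Lambda_N(w)=\sup_{x\in[0,1]}\rho(x)\int_{I_x}w(t)\,dt .
\]
If $|t-x|\leq A\rho(x)$, then $|\rho(t)-\rho(x)|\leq\sqrt{|t-x|/N}\leq\rho(x)/2+A/(2N)$. Since $\rho\geq1/N$, it follows that
\begin{equation}\label{eq:slow}
 \frac1{A+2}\leq\frac{\rho(t)}{\rho(x)}\leq A+2
 \qquad\text{whenever }|t-x|\leq A\rho(x).
\end{equation}
In particular, $\Lambda_N(\rho^{-2})\leq18$.

\begin{lemma}[Localization]\label{lem:window}
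For every weight $w$ there is a loss with
\[
 D_\ell\geq\min\{1,D_w\},\qquad \|\ell\|\lesssim1+\Lambda_N(w).
\]
Moreover, $\beta_N(w)\asymp\Lambda_N(w)$, and $h_\pi(t)\leq28\rho(t)$ for all $\pi$ and $t$.
\end{lemma}
\begin{proof}
We weight the residual of each label by a function of the other labels. For integers $j$, let
$\kappa_t(j)=\bigl(1-|j-(N-1)t|/(12N\rho(t))\bigr)_+$, and define
\[
 g_t(S)=\frac1N\sum_{i=1}^N(t-Y_i)\,\kappa_t(S-Y_i).
\]
Independence gives $\E_\eta g_t=(t-\eta)\bar\kappa(\eta,t)$, where $\bar\kappa(\eta,t)=\E\kappa_t(S')\geq0$ and $S'\sim\mathrm{Bin}(N-1,\eta)$. For $t\in I_\eta$, \eqref{eq:slow} gives
\[
 \E|S'-(N-1)t|\leq\sqrt{N\eta(1-\eta)}+N|t-\eta|\leq2N\rho(\eta)\leq6N\rho(t),
\]
so $\bar\kappa(\eta,t)\geq1/2$. Collecting the terms with $Y_i=0$ and $Y_i=1$ yields
\[
 g_t(s)=t(1-t)\bigl(\kappa_t(s)-\kappa_t(s-1)\bigr)
 +(t-s/N)\bigl(t\kappa_t(s)+(1-t)\kappa_t(s-1)\bigr).
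\]
Since $t(1-t)/N\leq\rho(t)^2$, we obtain
\begin{equation}\label{eq:gbound}
 |g_t(s)|\leq14\rho(t)\,\1\{|t-s/N|\leq13\rho(t)\}.
\end{equation}
By \eqref{eq:slow}, the set of $t$ in this indicator lies within $195\rho(s/N)$ of $s/N$. On that interval $\rho\asymp\rho(s/N)$, and a bounded number of windows $I_x$ centered in it cover it. Therefore, for every weight $w$,
\begin{equation}\label{eq:gint}
 \max_s\int_0^1w(t)|g_t(s)|\,dt\lesssim\Lambda_N(w).
\end{equation}

Set $\ell(s,q)=2\int_0^q(w(t)+18\rho(t)^{-2})g_t(s)\,dt$. Its range is $\lesssim1+\Lambda_N(w)$ by \eqref{eq:gint}, and
\[
 D_\ell(\eta,q)=2\int_{\min(\eta,q)}^{\max(\eta,q)}|t-\eta|\bigl(w(t)+18\rho(t)^{-2}\bigr)\bar\kappa(\eta,t)\,dt .
\]
If $q\in I_\eta$, this is at least $D_w(\eta,q)$. Otherwise the part of the integral inside $I_\eta$ is at least $18(3\rho(\eta))^{-2}\rho(\eta)^2/2=1$. This proves the first assertion.

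We have $\E_tg_t=0$ and $\omega_t(g_t)=\bar\kappa(t,t)\geq1/2$. Lemma~\ref{lem:price} gives $h_\pi(t)\leq2\sum_s(\gamma_s+\alpha_s)|g_t(s)|$. Hence $h_\pi\leq28\rho$ by \eqref{eq:gbound}, and $\beta_N(w)\lesssim\Lambda_N(w)$ by \eqref{eq:gint}.

For the reverse bound, fix an interval $I$. Take $\gamma_s=\alpha_s=\sup_{t\in I}|P_t'(s)|/Z$, with $Z$ the normalizing constant. Since $|a-Nt|+|b-Nt|\geq b-a$, we have $h_\pi\geq1/Z$ on the interior of $I$. Thus
\begin{equation}\label{eq:interval}
 \beta_N(w)\geq\frac{\int_Iw}{2\sum_s\sup_{t\in I}|P_t'(s)|}.
\end{equation}
Write $P_{t+\varepsilon}(S)/P_t(S)=\prod_i(1+\varepsilon\xi_i)$, where $\xi_i=(Y_i-t)/(t(1-t))$. Under $P_t$ these variables are independent and centered, with $\E_t|\xi_i|=2$ and $\E_t\xi_i^2=1/(t(1-t))$. Differentiate in $\varepsilon$ at zero, and apply either the triangle inequality or Cauchy--Schwarz:
\begin{equation}\label{eq:derivs}
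\begin{aligned}
 \sum_s|P_t'(s)|&\leq\min\Bigl\{2N,\sqrt{\tfrac N{t(1-t)}}\Bigr\}\leq\frac3{\rho(t)},\\
 \sum_s|P_t''(s)|&\leq\min\Bigl\{4N^2,\tfrac{\sqrt2N}{t(1-t)}\Bigr\}\leq\frac{11}{\rho(t)^2}.
\end{aligned}
\end{equation}
Consequently
$\sum_s\sup_{I_x}|P_t'(s)|\leq\sum_s|P_x'(s)|+\int_{I_x}\sum_s|P_t''(s)|\,dt\lesssim1/\rho(x)$.
Apply \eqref{eq:interval} with $I=I_x$ to finish the proof.
\end{proof}

\subsection{Allocating thresholds to pairs of counts}
An \emph{allocation} is a collection of weights $(w_{ab})_{0\leq a<b\leq N}$. Its \emph{rise load} and \emph{fall load} at count $s$ are, respectively,
\[
 \sum_{b>s}\int_0^1\frac{t(1-t)w_{sb}(t)}{(b-s)P_t(s)}\,dt
 \qquad\text{and}\qquad
 \sum_{a<s}\int_0^1\frac{t(1-t)w_{as}(t)}{(s-a)P_t(s)}\,dt .
\]
When all loads are finite, the allocation defines the loss
\begin{equation}\label{eq:pairloss}
 \ell(s,q)=\sum_{a<b}\int_0^q\frac{t(1-t)w_{ab}(t)}{b-a}
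 \left(\frac{\1\{s=a\}}{P_t(a)}-\frac{\1\{s=b\}}{P_t(b)}\right)dt .
\end{equation}
Its range is at most the largest load. Put $u=\eta/t$ and $v=(1-\eta)/(1-t)$, with $0^0=1$. Then $P_\eta(s)/P_t(s)=u^sv^{N-s}$ and $v-u=(t-\eta)/(t(1-t))$. A telescoping sum gives
\begin{equation}\label{eq:pairregret}
 D_\ell(\eta,q)=\int_{\min(\eta,q)}^{\max(\eta,q)}|t-\eta|\sum_{a<b}w_{ab}(t)M_{ab}\,dt,
 \qquad M_{ab}=\frac1{b-a}\sum_{j=a}^{b-1}u^jv^{N-1-j}.
\end{equation}
Every $M_{ab}$ is nonnegative, so the loss is proper. Also $M_{ab}=1$ at $t=\eta$.

\begin{lemma}[Optimal allocation]\label{lem:allocate}
For every $R>\beta_N(F)$, there is an allocation with $\sum_{a<b}w_{ab}=F$ and all loads at most $R$.
\end{lemma}
\begin{proof}
Let $\mathcal Z\subset[0,\infty)^{2N+2}$ be the convex set of finite load vectors of allocations summing to $F$. For strictly positive $\pi\in\Pi$, assign $F(t)$ to the first pair attaining the minimum in \eqref{eq:beta}. The resulting vector $z$ satisfies $\pi\cdot z=\int Fh_\pi\leq\beta_N(F)$. It is therefore finite and belongs to $\mathcal Z$.

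If $\mathcal Z$ misses $(-\infty,R)^{2N+2}$, separation gives $\pi_0\in\Pi$ with $\pi_0\cdot z\geq R$ on $\mathcal Z$. Apply the preceding construction to $(1-\varepsilon)\pi_0+\varepsilon\pi_1$, where $\pi_1$ is uniform. This gives $(1-\varepsilon)R\leq\beta_N(F)$, which fails for small $\varepsilon$.
\end{proof}

The factors $M_{ab}$ can fall below one, so this allocation need not cover the family. However, each $f_k$ has mass one, however large $\int F$ is. The resulting shortfall can be repaired at a cost that does not depend on $F$.

\begin{theorem}[Optimal multiplier]\label{thm:main}
There is an absolute constant $C_0$ such that, for every $N$ and every family,
\begin{equation}\label{eq:main}
 \boxed{\quad\beta_N(F)\leq c_N\leq\beta_N(F)+C_0.\quad}
\end{equation}
Moreover, $c_N\asymp1+\Lambda_N(F)$.
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. Fix $R>\beta_N(F)$ and an allocation from Lemma~\ref{lem:allocate}. Put $\theta=1/(4N)$.

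\emph{Step 1: an exchange near the endpoints.}
Let $\tau>0$ be the largest number in $(0,\theta]$ for which the masses
\[
 \mu_b=\sum_{a<b}\int_0^\tau w_{ab}(t)\,dt,\qquad 2\leq b\leq N,
\]
satisfy $\sum_b\mu_b\leq4N$. Equality holds if $\tau<\theta$. For every $b\geq2$, delete all the weights $w_{ab}$ on $(0,\tau)$. Then add the weight $\mu_b/(2t)$ on $(\tau,\theta)$ to the pair $(0,b)$.

For $t\leq\theta$ and $|j|\leq N$, we have $3/4\leq(1-t)^j\leq4/3$. Put $n_b=b\binom Nb$. Since $b-a\leq b$, the deletion lowers the fall load at $b$ by at least $\frac34\mu_b\tau^{1-b}/n_b$. The addition raises it by at most
\[
 \frac43\cdot\frac{\mu_b}{2n_b}\int_\tau^\infty t^{-b}\,dt\leq\frac23\,\frac{\mu_b\tau^{1-b}}{n_b}.
\]
No fall load increases. The only rise load that can increase is the one at zero, and it grows by at most $\sum_b\frac43\cdot\frac{\mu_b}{2b}\,\theta\leq1/3$.

Perform the mirror operation on $(1-\theta,1)$, with its own cutoff $\tau'$. The reflection sends $t$ to $1-t$ and $(a,b)$ to $(N-b,N-a)$, and it exchanges rise and fall. Only the fall load at $N$ can increase, again by at most $1/3$. The loss $\ell_1$ of the modified allocation therefore has $\|\ell_1\|\leq R+1/3$.

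\emph{Step 2: a correction of bounded cost.}
Let $F^{\rm del}$ be the total weight deleted at both ends, and define
\[
 G_\tau(t)=\frac{4N}\tau\1\{t<\tau\}+\frac{2N}t\1\{t>\theta\},
 \qquad W(t)=F^{\rm del}(t)+G_\tau(t)+G_{\tau'}(1-t).
\]
A window $I_x$ meeting $(0,\theta)$ has $\rho(x)\leq9/(2N)$ by \eqref{eq:slow}. Hence any weight of mass at most $4N$ on $(0,\theta)$ has $\Lambda_N\leq18$. For $t>\theta$ we have $\rho(t)^2\leq10t/N$, so $2N/t\leq20\rho(t)^{-2}$. The same estimates hold after reflection, and subadditivity gives $\Lambda_N(W)\lesssim1$. By Lemma~\ref{lem:window}, there is a loss $\ell_2$ with $\|\ell_2\|\lesssim1$ and $D_{\ell_2}\geq\min\{1,D_W\}$.

\emph{Step 3: covering.}
We show that every probability density $f\leq F$ satisfies
\begin{equation}\label{eq:cover}
 D_f\leq D_{\ell_1}+D_W .
\end{equation}
By reflection, it suffices to treat $\eta<q$. For $t\in(\eta,q)$ we have $u<1<v$. Hence $M_{01}\geq1$, and $M_{ab}\geq u^N$ for every pair. The retained original weights sum to $F-F^{\rm del}$, and on $(0,\tau)$ only the pair $(0,1)$ is retained. Their contribution to \eqref{eq:pairregret}, together with $D_{F^{\rm del}}(\eta,q)$, is thus at least
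\[
 \int_\eta^q(t-\eta)f(t)\bigl(\1\{t<\tau\}+u^N\1\{t\geq\tau\}\bigr)\,dt .
\]
This proves \eqref{eq:cover} when $q\leq\tau$.

Suppose $q>\tau$. The function $\delta(t)=(t-\eta)(1-u^N)$ increases from zero on $(\eta,q]$, and $\int f=1$. The last display is therefore at least $D_f(\eta,q)-\delta(q)$. Since $\delta'(t)=1-u^N+N(1-u)u^N\leq2(1-u^N)$, the shortfall satisfies
\begin{equation}\label{eq:shortfall}
 \delta(q)\leq\int_\eta^q2(1-u^N)\,dt .
\end{equation}
We cover this integral in three parts, using contributions that have not yet been counted.

If $\eta<\tau$, then $1-u^N\leq N(\tau-\eta)/\tau$ on $(\eta,\tau)$. This part of \eqref{eq:shortfall} is at most
$2N(\tau-\eta)^2/\tau=\int_\eta^\tau(t-\eta)G_\tau(t)\,dt$.
For $t>\theta$, the integrand is at most $2N(1-u)=(t-\eta)G_\tau(t)$. These two parts are covered by $D_{G_\tau}(\eta,q)$.

For $\tau<t<\theta$, use the weights added in Step~1. In this case $\sum_b\mu_b=4N$. Averages of the initial terms of a nonincreasing sequence are nonincreasing, so
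$M_{0b}\geq\frac1b\sum_{j<b}u^j\geq\frac1N\sum_{j<N}u^j$.
The added weights contribute to the integrand of \eqref{eq:pairregret} at least
\[
 (t-\eta)\,\frac{4N}{2t}\cdot\frac1N\sum_{j=0}^{N-1}u^j=2(1-u^N).
\]
This covers the remaining part and proves \eqref{eq:cover}.

Since $D_f\leq1$ and $D_{\ell_1}\geq0$, \eqref{eq:cover} implies
$D_f\leq D_{\ell_1}+\min\{1,D_W\}\leq D_{\ell_1+\ell_2}$.
Thus $\ell_1+\ell_2$ covers the family with range at most $R+O(1)$. Let $R\downarrow\beta_N(F)$ to obtain \eqref{eq:main}.

Finally, $D_{f_1}(0,1)+D_{f_1}(1,0)=1$ and $D_\ell\leq\|\ell\|$ give $c_N\geq1/2$. Together with \eqref{eq:main} and Lemma~\ref{lem:window}, this yields $c_N\asymp1+\Lambda_N(F)$.
\end{proof}

For $N=1$ there is only one pair, and $\beta_1(F)=\max\{\int tF,\int(1-t)F\}=\|\ell_F\|$. Hence $c_1=\beta_1(F)$, and \eqref{eq:pairloss} recovers the envelope loss without a floor, up to a function of the label.

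\paragraph{An example with two labels.}
Let $f_k$ be uniform on the $k$th of $K$ equal bins, so that $F=K$ almost everywhere and $c_1=K/2$. Take $N=2$ and consider the unit weight. Allocate it to $(0,1)$ below $t_0$, to $(1,2)$ above $1-t_0$, and to $(0,2)$ in between. Both loads at count one equal $t_0/2$. The rise load at zero and the fall load at two equal $-\frac12\log(t_0(1-t_0))-\frac12$. All four agree when
\[
 t_0(1-t_0)e^{1+t_0}=1,\qquad t_0\in(0,1/2),
\]
which gives $t_0\approx0.415$. Since $\int h_\pi$ never exceeds the price of this load vector, $\beta_2(1)\leq t_0/2$.

For equality, choose prices with $\gamma_2=\alpha_0=0$, $\gamma_0=\alpha_2$, and
$\gamma_1=\alpha_1=\gamma_0\bigl(\frac{1-t_0}{t_0}-\frac{t_0}{1-t_0}\bigr)$.
The stated pairs then attain the minimum in \eqref{eq:beta}, so $\beta_2(1)=t_0/2$. Therefore $c_2=Kt_0/2+O(1)$. A second label lowers the coefficient of $K$ from $0.5$ to about $0.208$.

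\paragraph{What the theorem leaves open.}
We have not optimized $C_0$, and the proof gives a large value. The theorem has relative error tending to zero whenever $\beta_N(F)\to\infty$, but it does not identify the exact optimum when $\beta_N(F)$ is bounded. Some additive term is necessary: $c_N\geq1/2$, whereas $\beta_N(F)\to0$ for every fixed family.

\section{How many labels are needed}
Let $d_N(t)=\min_z\E_t|S-z|$ be the mean absolute deviation of the count about a median, and put
\[
 \sigma_N=\sup_{0<t<1}\frac{t(1-t)}{d_N(t)} .
\]
For example, $\sigma_1=1$ and $\sigma_2=1/2$.

\begin{theorem}[Sharp rates]\label{thm:rates}
\leavevmode
\begin{enumerate}
\item[(a)] The supremum of $c_N$ over families of $K$ densities lies in $[K\sigma_N,K\sigma_N+C_0]$. As $N\to\infty$, $\sigma_N\sim\sqrt{\pi/(8N)}$.
\item[(b)] For every weight $w$ continuous on $[0,1]$,
\[
 \lim_{N\to\infty}N\beta_N(w)=\sqrt{\frac{\pi e}2}\ \max_t\,t(1-t)w(t).
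\]
In particular, $K$ equal bins have $c_N=K\beta_N(1)+O(1)$, where $\beta_N(1)\sim\sqrt{\pi e/32}\,/N$.
\item[(c)] Every family has $c_N\gtrsim1+\int F/(N\log(N+1))$. For all $K$ and $N$, this order is attained by some family of $K$ densities with disjoint supports.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix $t$ and an integer median $z$ of $P_t$. Put $g(s)=\operatorname{sign}(z-s)$ for $s\neq z$. The median property lets us choose $g(z)\in[-1,1]$ so that $\E_tg=0$. Then $\omega_t(g)=d_N(t)/(t(1-t))$, and Lemma~\ref{lem:price} gives $h_\pi(t)\leq t(1-t)/d_N(t)$. The prices
\[
 \gamma_s=\frac{(z-s)_+P_t(s)}{d_N(t)},\qquad \alpha_s=\frac{(s-z)_+P_t(s)}{d_N(t)}
\]
attain equality, because $(z-a)_++(b-z)_+\geq b-a$. It follows that
\begin{equation}\label{eq:l1}
 \beta_N(w)\leq\sigma_N\int_0^1w
\end{equation}
for every weight, and so $\beta_N(F)\leq K\sigma_N$. Conversely, fix the prices above and place $K$ disjointly supported densities in a shrinking neighborhood of $t$. By continuity of $h_\pi$, the integral $\int Fh_\pi$ tends to $Kt(1-t)/d_N(t)$. Hence $\sup\beta_N(F)=K\sigma_N$, and Theorem~\ref{thm:main} applies.

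Write $\nu=Nt(1-t)$. Along any sequence with $\nu\to\infty$, the standardized count converges to a standard normal variable and has second moment one. Its medians tend to zero, and $d_N(t)/\sqrt\nu\to\sqrt{2/\pi}$. Along such a sequence,
\[
 \sqrt N\,\frac{t(1-t)}{d_N(t)}=(1+o(1))\sqrt{\frac{\pi\,t(1-t)}2}.
\]
If instead $\nu$ stays bounded, the left side tends to zero, since $t(1-t)/d_N(t)=\max_\pi h_\pi(t)\leq28(\sqrt\nu+1)/N$ by Lemma~\ref{lem:window}. Passing to subsequences gives $\limsup\sqrt N\sigma_N\leq\sqrt{\pi/8}$. The choice $t=1/2$ gives the matching lower limit.

(b) Let $\varphi$ be the standard normal density and $H=\max_tt(1-t)w(t)$. Note that $\max_z|z|\varphi(z)=\varphi(1)$ and $1/(2\varphi(1))=\sqrt{\pi e/2}$. We use the de Moivre--Laplace estimate
\[
 P_t(s)=(1+o(1))\,\nu^{-1/2}\varphi\bigl((s-Nt)/\sqrt\nu\bigr),
\]
which holds uniformly for $t$ in a compact subset of $(0,1)$ and $|s-Nt|\leq N^{3/5}$. For other counts, Hoeffding's inequality gives $P_t(s)\leq2\exp(-2N^{1/5})$.

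Let $I\subset(0,1)$ be a compact interval of positive length. There are $N|I|+o(N)$ counts within $N^{3/5}$ of $NI$. Hence
\[
 \sum_s\sup_{t\in I}|P_t'(s)|\leq(1+o(1))\frac{N|I|\,\varphi(1)}{\min_It(1-t)} .
\]
Apply \eqref{eq:interval}, let $N\to\infty$, and then shrink $I$ to any interior point. This gives $\liminf N\beta_N(w)\geq H/(2\varphi(1))$.

For the upper bound, fix $\varepsilon\in(0,1/2)$. On $[\varepsilon,1-\varepsilon]$ use the pair $a=\lfloor Nt-\sqrt\nu\rfloor$, $b=\lfloor Nt+\sqrt\nu\rfloor$, which is valid for large $N$. Both $(b-a)P_t(a)$ and $(b-a)P_t(b)$ tend uniformly to $2\varphi(1)$. The functions $Nt\pm\sqrt\nu$ have derivative $N(1+o(1))$, so each count serves as $a$, or as $b$, on a set of length at most $(1+o(1))/N$. Uniformly in the prices,
\[
 \int_\varepsilon^{1-\varepsilon}wh_\pi\leq(1+o(1))\frac H{2\varphi(1)N}.
\]
By \eqref{eq:slow}, the restriction of $w$ to the two remaining intervals has $\Lambda_N\leq18\|w\|_\infty\rho(\varepsilon)^2$. By Lemma~\ref{lem:window}, its contribution to $\limsup N\beta_N(w)$ is $\lesssim\varepsilon\|w\|_\infty$. Let $\varepsilon\downarrow0$.

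(c) Fix $t$. The points $x\in[0,1]$ with $|x-t|\leq\rho(t)/3$ form a set of length at least $\rho(t)/3$. By \eqref{eq:slow}, they satisfy $t\in I_x$ and $\rho(x)\leq3\rho(t)$. Fubini's theorem gives
\[
 \frac19\int_0^1F\leq\int_0^1\frac1{\rho(x)}\int_{I_x}F(t)\,dt\,dx\leq\Lambda_N(F)\int_0^1\rho^{-2}.
\]
Also $\int\rho^{-2}\asymp\int N\,(t(1-t)+1/N)^{-1}dt\asymp N\log(N+1)$. The lower bound follows from Theorem~\ref{thm:main}. To attain it, take $F=K\rho^{-2}/\int\rho^{-2}$ and cut it into $K$ consecutive pieces of mass one. Then $\Lambda_N(F)\leq18K/\int\rho^{-2}$.
\end{proof}

All families of $K$ disjointly supported densities have $c_1\in[K/2,K]$. Repeated labels separate them. To reach a bounded multiplier, a tight cluster near $1/2$ needs order $K^2$ labels, and equal bins need order $K$. The most favorable arrangement needs order $K/\log(K+1)$. Its envelope is comparable to a multiple of the log-loss weight $1/(t(1-t))$, truncated at distance $1/N$ from the endpoints.

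For a fixed family, the cost of uncertainty eventually disappears altogether.

\begin{proposition}[One law, and many labels]\label{prop:limit}
Let $c_\infty=\max_k\max\{\int tf_k,\int(1-t)f_k\}$. If $K=1$, then $c_N=c_\infty$ for every $N$. For every family, $c_N\to c_\infty$.
\end{proposition}
\begin{proof}
The covering inequalities at $(0,1)$ and $(1,0)$ give $c_N\geq c_\infty$. For $K=1$, the average of $\ell_{f_1}$ over the labels attains this bound.

In general, $D_{f_k}(\eta,q)\leq z^2\psi(z)$, where $z=q-\eta$ and $\psi(z)=\min\{\|F\|_\infty/2,\ c_\infty/z^2\}$. The function $\psi$ extends continuously to $z=0$. Choose a polynomial $p$ with $\psi\leq p\leq\psi+\varepsilon$ on $[-1,1]$, and put $Q(\eta,q)=(q-\eta)^2p(q-\eta)$. Then $D_{f_k}\leq Q\leq c_\infty+\varepsilon$.

For $N$ at least the degree of $Q$, use the standard unbiased estimator of a polynomial: replace each $\eta^j$ in $Q$ by $\binom sj/\binom Nj$. The resulting loss has expectation $Q(\eta,q)$, and hence regret $Q$. For fixed $j$, $\binom sj/\binom Nj-(s/N)^j\to0$ uniformly in $s$. The range of the loss is therefore at most $c_\infty+\varepsilon+o(1)$.
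\end{proof}

\section{Misspecification and limits}
\begin{proposition}[Errors in the envelope]\label{prop:stability}
If a second family has envelope $\widehat F$ and design value $\widehat c_N$, then
$|c_N-\widehat c_N|\leq\sigma_N\|F-\widehat F\|_1+C_0$.
\end{proposition}
\begin{proof}
Monotonicity and subadditivity give $|\beta_N(F)-\beta_N(\widehat F)|\leq\beta_N(|F-\widehat F|)$. Apply \eqref{eq:l1} and \eqref{eq:main}.
\end{proof}

\begin{proposition}[Convexity prevents the faster rate]\label{prop:convex}
If $\ell(s,\cdot)$ is convex for every $s$ and $\ell$ covers $K$ equal bins, then $\|\ell\|\geq K/(4\sqrt N)$.
\end{proposition}
\begin{proof}
The derivative $g_t$ exists almost everywhere, and convexity gives $|g_t(s)|\leq\|\ell\|/\min(t,1-t)$. By \eqref{eq:local} and \eqref{eq:derivs},
\[
 K\leq\omega_t(g_t)\leq\frac{\|\ell\|}{\min(t,1-t)}\sqrt{\frac N{t(1-t)}}
\]
for almost every $t$. Let $t\to1/2$ along such points.
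\end{proof}

With $N=K$, a loss convex in the reported probability thus needs range of order at least $\sqrt K$, while the unrestricted optimum is bounded.

The gains also depend on conditional independence. Suppose the covering inequalities had to hold as well when all $N$ labels are copies of one label. Then $\ell(0,\cdot)$ and $\ell(N,\cdot)$ would form a one-label covering loss, which forces $\|\ell\|\geq c_1$.

\section{Discussion}
Up to an additive constant, the envelope remains the only feature of the threshold family that matters when labels are repeated. What changes is the way it is measured. One label charges for its whole mass, while $N$ labels charge for its most expensive window. Under a fixed range budget, replication leaves the multiplier for a known threshold law unchanged, and in the limit it removes the entire cost of not knowing the law.

These are statements about a population regret multiplier. They do not compare fitted models, and they do not say whether a fixed number of labels is better spent on new examples or on replication. We report no experiments. The best value of $C_0$, the exact optimum when $\beta_N(F)$ is of order one, and designs that tolerate weak dependence among labels remain open.

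\begin{thebibliography}{99}
\bibitem{sharma} A.~Sharma. Budgeted proper loss design for uncertain decision thresholds. arXiv:2611.23247, 2026.
\bibitem{schervish} M.~J. Schervish. A general method for comparing probability assessors. \emph{Annals of Statistics}, 17:1856--1879, 1989.
\bibitem{buja} A.~Buja, W.~Stuetzle, and Y.~Shen. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, University of Pennsylvania, 2005.
\bibitem{reid} M.~D. Reid and R.~C. Williamson. Composite binary losses. \emph{Journal of Machine Learning Research}, 11:2387--2422, 2010.
\bibitem{multi} S.~Casalaina-Martin, R.~Frongillo, T.~Morgan, and B.~Waggoner. Multi-observation elicitation. In \emph{Conference on Learning Theory}, 2017. arXiv:1706.01394.
\bibitem{cheng} C.~Cheng and J.~Duchi. Some robustness properties of label cleaning. arXiv:2509.11379, 2025.
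\bibitem{hartline} J.~D. Hartline, Y.~Li, L.~Shan, and Y.~Wu. Optimization of scoring rules. arXiv:2007.02905, 2020.
\bibitem{saig} E.~Saig, I.~Talgam-Cohen, and N.~Rosenfeld. Delegated classification. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2306.11475.
\bibitem{wu} F.~Wu. Incentivizing information acquisition. arXiv:2410.13978, 2024.
\bibitem{lehmann} E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}. Third edition, Springer, 2005.
\end{thebibliography}
\end{document}
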